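# Convexity Makes Greedy and Lookahead Piecewise Linear Regression Trees Near-Optimal in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression trees with linear leaves are grown greedily, or with one step of lookahead as in CLARITree, and in experiments they come close to optimal trees. We ask for which regression functions near-optimality can be proved, however many features there are. We show that convexity suffices. For independent log-concave features and a convex or concave $L$-Lipschitz target, both algorithms at depth $d$ have squared error within $O(L^2D/\sqrt d)$ of every piecewise linear tree of depth $D$. The bound does not depend on the number of features. Against trees that split on $s$ features in total, the gap is $O(L^2s^2/d)$, and this rate is tight up to logarithms. In particular, a quadratic increase in depth is both sufficient and, up to logarithms, necessary, with or without lookahead. Monotonicity, which gives such a guarantee for constant leaves, gives none for linear leaves. The main tool is a dimension-free inequality: for a convex function, the gain of one median split bounds the entire nonlinear influence of that feature.

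## 1. Introduction

Linear models have been placed in the leaves of regression trees since Karalič (1992) and Quinlan (1992). Optimizing such trees exactly is expensive, so they are usually grown from the top down. Wang et al. (2026) recently introduced CLARITree, which scores every split by completing it with a greedy least-squares tree, called CholeskyTree.

They prove that CLARITree is never worse than CholeskyTree and can be arbitrarily better. Their evidence that it is close to *optimal* is experimental. A proof needs some assumption on the target, and the usual one is of no use. With constant leaves, greedy induction is near-optimal for monotone targets, because a relevant feature must have a first-order effect (Blanc et al., 2020). A linear leaf absorbs first-order effects before any split is scored.

*We show that convexity does for linear leaves what monotonicity does for constant leaves.* The Hessian of a convex function is positive semidefinite, so a feature cannot interact with the others without creating curvature along its own axis. That curvature survives averaging over the other features, and a single split detects it. The work lies in making this quantitative when a feature may interact with arbitrarily many others, at arbitrarily high order.

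We prove three things.

1. For convex targets, both algorithms compete with every shallower tree at a rate free of the dimension (Theorem 5.1). A finite-sample version covers the ridge-regularized algorithms (Theorem 5.3).
2. The gain of a median split controls all interactions of the split feature, with decay in the order of the interaction (Theorem 5.2).
3. The quadratic increase in depth cannot be avoided by lookahead (Theorem 5.4). Convexity cannot be replaced by monotonicity or by convexity in each feature separately (Theorem 5.5).

## 2. Related Work

**Greedy Regression Trees.** Klusowski and Tian (2024) prove oracle inequalities for CART relative to additive models. Raymaekers et al. (2024) prove that the linear model tree PILOT is consistent for additive models. Zheng and Chen (2019) recover exactly segmented linear models with a rank-based criterion. Lefakis et al. (2019) bound the generalization error of trees with linear leaves, but not their optimization error. For convex targets, Hannah and Dunson (2013) prove consistency of an adaptive partitioning method in fixed dimension, assuming that its cells shrink. Cohen and Mirebeau (2012) analyze greedy bisection of planar triangulations. To our knowledge, no earlier result compares a greedy or lookahead tree with linear leaves to the optimal tree independently of the dimension.

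**Comparisons with Optimal Trees.** The closest work is by Blanc et al. (2020). For monotone Boolean targets and constant leaves, they show that greedy trees of size $S^{\tilde O(\log S/\varepsilon^2)}$ come within $\varepsilon$ of the best balanced tree of size $S$, with a nearly matching lower bound. We follow their plan of bounding the remaining excess error by the best available gain. Our lower bound also follows theirs in hiding a tribes-like function behind decoy features. Soltani Moakhar et al. (2026) treat influence-based splitting on product distributions. For lookahead (Bertsekas et al., 1997; Babbar et al., 2025), Wang et al. (2026) and Gao et al. (2026) give comparisons with the greedy tree.

**Influence Inequalities.** Blanc et al. use a form of the inequality of O'Donnell et al. (2005). We adapt the revealment argument of Schramm and Steif (2010) instead, because it extends to linear leaves. De et al. (2022) develop an analogy between monotone functions and symmetric convex sets in Gaussian space, with second-order Hermite coefficients as influences. Our curvature $h_i$ is in that spirit. Solving a Neumann problem and applying Bochner's formula is a known method for variance bounds under log-concave measures (see Klartag, 2009). Here we apply it to the Hessian of the target.

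## 3. Preliminaries and Notation

Let $X\sim\mu$ have $k$ independent coordinates, and let $f(x)=\mathbb E[Y\mid X=x]$. Norms of functions are in $L^2(\mu)$, and Lipschitz constants are Euclidean. The letters $C$ and $c$ denote positive absolute constants.

**Regular Features.** A law on $\mathbb R$ is *regular* if it has a log-concave density that is at least $1$ at its median. The uniform law on $[0,1]$ is regular. So is every log-concave law of variance at most $1/12$ (Bobkov, 1999). Gaussian, exponential and Laplace features are therefore covered after rescaling, which changes only $L$.

**Risk and Gain.** For a box $B$ and an axis-aligned tree $T$, put
$$\ell(B)=\min_{a,b}\mathbb E\big[\mathbf 1_B(X)\,(f(X)-a-b^\top X)^2\big],\qquad R(T)=\sum_{B\text{ leaf of }T}\ell(B).$$
The *gain* of splitting $B$ into $B_1,B_2$ is $(\ell(B)-\ell(B_1)-\ell(B_2))/\mu(B)$. Let $G_i(B)$ be the gain of splitting feature $i$ at its median conditional on $B$, and let $G(B)=\max_iG_i(B)$. We omit $B$ at the root.

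**Interactions.** Let $r$ be the residual of the least-squares affine fit to $f$. Write $r=\sum_{S\subseteq[k]}r_S$ for its Hoeffding decomposition, where $r_S$ depends only on $x_S$ and has mean zero in each of those coordinates. Then $r_\emptyset=0$, each $r_{\{i\}}$ is orthogonal to $x_i$, and $r_S=f_S$ for $|S|\ge2$.

## 4. Algorithm Details

We first consider the population versions of the two algorithms, without penalties. Each box has a finite set of candidate splits, which includes its $k$ median splits. Ties are broken by any fixed rule. Put $\mathcal G_0(B)=\mathcal C_0(B)=\ell(B)$.

- **CholeskyTree** takes the candidate of largest gain, and has risk $\mathcal G_t(B)=\mathcal G_{t-1}(B_1)+\mathcal G_{t-1}(B_2)$.
- **CLARITree** takes the candidate minimizing $\mathcal G_{t-1}(B_1)+\mathcal G_{t-1}(B_2)$, and has risk $\mathcal C_t(B)=\mathcal C_{t-1}(B_1)+\mathcal C_{t-1}(B_2)$.

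Induction on $t$ gives the dominance theorem of Wang et al. (2026):
$$\mathcal C_t(B)\le\min_{\text{candidates}}\big[\mathcal G_{t-1}(B_1)+\mathcal G_{t-1}(B_2)\big]\le\mathcal G_t(B).\tag{1}$$

On a sample of size $n$, the algorithms replace $\ell$ by
$$\hat\ell(B)=\min_{a,b}\ \frac1n\sum_{j:\,x_j\in B}(y_j-a-b^\top x_j)^2+\kappa\|b\|_2^2,$$
and prune any subtree that does not improve on its root. We use all thresholds, no leaf penalty, no feature standardization, and minimum leaf size one. Dominance also holds for this objective.

## 5. Theoretical Analysis

We first state the upper bounds, and then show how far they can be improved.

**Accuracy Analysis.** The benchmark tree may use arbitrary thresholds, and each of its leaves may regress on all $k$ features.

**Theorem 5.1 (Near-Optimality for Convex Targets).** *Let the features be independent and regular. Let $f$ be convex or concave, and $L$-Lipschitz. Let $T^\star$ be any tree that splits on at most $D$ distinct features along each path and on at most $s$ features in total. For every $d\ge1$,*
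$$\mathcal C_d\le\mathcal G_d\le R(T^\star)+CL^2\rho,\qquad \rho:=\min\Big\{\frac{D}{\sqrt d},\ \frac{D^3}{d},\ \frac{s^2}{d}\Big\}.$$

Thus depth $O(D^2/\varepsilon^2)$ brings both algorithms within $\varepsilon L^2$ of the optimal tree of depth $D$. If $f$ is a convex function of $s$ features plus an affine function of all $k$, then arbitrarily fine benchmarks give $\mathcal C_d\le CL^2s^2/d$.

Lookahead also tolerates one break in convexity. Suppose $f$ is convex on one side of a candidate split, concave on the other, and $L$-Lipschitz on each. By (1), the same bound then holds for $\mathcal C_{d+1}$.

The theorem rests on the following inequality.

**Theorem 5.2 (Split Gain Controls Influence).** *Under the same assumptions on $\mu$ and $f$, for every feature $i$ and every integer $q\ge1$,*
$$\sum_{S\ni i,\ |S|\ge q}\|r_S\|^2\le CL\sqrt{G_i/q}.$$

Convexity is essential here. For a product of three centered features, every gain is zero while the left side is positive. Theorems 5.2 and 5.1 are proved in Appendices B.1 and B.2.

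**Finite Samples.** The guarantee transfers to trees fitted on data.

**Theorem 5.3 (Finite-Sample Guarantee).** *In the setting of Theorem 5.1, suppose also that $X\in[0,1]^k$ and $|Y|\le M$. Run either algorithm to depth $d$ on $n$ independent samples, with $\kappa=n^{-1/4}$. With probability at least $1-\beta$, the returned predictor satisfies*
$$\|\hat f-f\|^2\le R(T^\star)+CL^2\rho+C\,2^dk^2(M+L)^2\sqrt{k+\log(1/\beta)}\;n^{-1/4}.$$

The last term is not optimized. It shows that a sample of size polynomial in $k$ and in the number of leaves suffices. The proof is in Appendix B.3.

**Lower Bounds.** Both results below use uniform features.

**Theorem 5.4 (Quadratic Depth Is Necessary).** *Let $d$ be sufficiently large and $(\log d)^2\le D\le\sqrt d$. There are a convex $1$-Lipschitz $f$ on a unit cube and a tree $T^\star$ of depth at most $D$, splitting on at most $D$ features in total, such that*
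$$\mathcal G_d\ge\mathcal C_d\ge R(T^\star)+\frac{c\,D^2}{d\,(\log d)^{15}}.$$

Up to logarithms, this matches the rate $s^2/d$ throughout the stated range. It matches $D/\sqrt d$ at $D=\sqrt d$, and $D^3/d$ at $D=(\log d)^2$. Between these endpoints a gap remains for benchmarks that use different features on different paths.

**Theorem 5.5 (Monotonicity Is Not Enough).** *For every $d\ge1$, there is a $1$-Lipschitz $f$ on $[0,1]^{d+4}$, nondecreasing and convex in each coordinate separately, such that $\mathcal G_d\ge\mathcal C_d\ge R(T^\star)+10^{-5}$ for some tree $T^\star$ of depth $3$.*

The constructions and proofs are in Appendix B.4.

## 6. Conclusion

For convex targets and independent log-concave features, CholeskyTree and CLARITree compete with optimal trees in every dimension, at the price of squaring the depth. Lookahead does not remove that price in the worst case. We have not determined whether the rate $D^2/d$ holds against all trees of depth $D$. Dependent features and a small fixed pool of thresholds are also outside our analysis.

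---

**Roadmap.** Appendix A collects facts about regular laws and reduces Theorem 5.2 to the smooth case. Appendix B proves the influence inequality, the two upper bounds and the two lower bounds, in that order. Replacing $f$ by $-f$ changes no risk or gain, so in the upper bounds we take $f$ convex.

## A. Preliminaries on Log-Concave Features

For a regular density $p$, let $F$ be its distribution function, $Q=F^{-1}$, and $m=Q(1/2)$. Put
$$I=p\circ Q,\qquad \omega=\big(\min(F,1-F)/p\big)^2 .$$
A density is log-concave exactly when $I$ is concave on $(0,1)$ (Bobkov, 1996).

**Lemma A.1 (Regular Laws).**

(a) *$I(u)/u$ is nonincreasing, $I(u)/(1-u)$ is nondecreasing, and $p\ge2\min(F,1-F)$.*

(b) *A regular law conditioned on an interval is regular.*

(c) *$\operatorname{Var}\varphi\le\mathbb E\varphi'^2$. Hence $\sum_S|S|\,\|r_S\|^2\le L^2$ when the features are regular and $f$ is $L$-Lipschitz.*

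*Proof.* Part (a) follows because $I$ is concave and nonnegative, with $I(1/2)\ge1$.

For (b), let $x$ be the conditional median. The interval has mass at most $2\min(F(x),1-F(x))$, which is at most $p(x)$ by (a).

By (a) the Cheeger constant is at least $2$, so Cheeger's inequality gives the first claim of (c). Applying it to each coordinate gives $\sum_S|S|\|f_S\|^2=\sum_i\mathbb E\operatorname{Var}_if\le L^2$. Finally, $\|r_S\|\le\|f_S\|$. ∎

**Lemma A.2 (Reduction to the Smooth Case).** *It suffices to prove Theorem 5.2 when $f$ is smooth on $\mathbb R^k$ and each density is smooth and positive on a compact interval.*

*Proof.* Extend $f$ to $\mathbb R^k$ by $\inf_y\{f(y)+L\|x-y\|_2\}$, with $y$ ranging over the support, and mollify. This gives smooth convex $L$-Lipschitz functions $f_n\to f$ uniformly.

For each feature, extend $I$ continuously to $[0,1]$. Let $I_n$ be its $n$th Bernstein polynomial plus $1/n$, rescaled so that $I_n(1/2)=I(1/2)$. Then $I_n$ is a positive concave polynomial, and $I_n\to I$ uniformly. So $Q_n(u)=m+\int_{1/2}^u1/I_n$ is the quantile function of a regular law of the required kind. Since $I_n(u)\ge2\min(u,1-u)$, dominated convergence gives $Q_n\to Q$ in $L^2(0,1)$.

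Pull everything back to $[0,1]^k$ by the quantile functions. There the Hoeffding projections and the median splits do not depend on $n$. The target converges in $L^2$, and the finitely many regressors converge in $L^2$ to linearly independent limits. Both sides of Theorem 5.2 therefore converge. ∎

## B. Detailed Theoretical Analysis

### B.1 Split Gain Controls Influence

Assume the smooth case, and fix a feature $i$. The symbols $p,F,Q,I,m,\omega$ refer to its law. Let $H=\nabla^2f\succeq0$ and $\varphi(t)=\mathbb E[f\mid X_i=t]$. Define the *curvature*
$$h_i=\mathbb E[\omega(X_i)H_{ii}(X)]=\int\omega\,p\,\varphi''.$$
Let $k_s(t)=(t-s)_+$ for $s\ge m$, and $k_s(t)=(s-t)_+$ for $s<m$. Taylor's formula reads
$$\varphi(t)=\varphi(m)+\varphi'(m)(t-m)+\int k_s(t)\,\varphi''(s)\,ds.\tag{2}$$

**Lemma B.1 (A Median Split Detects Curvature).** $h_i\le C\sqrt{G_i}$.

*Proof.* The gain $G_i$ is the squared norm of the projection of $f$ onto the two-leaf models that are orthogonal to all affine functions. By independence, that space contains every two-piece affine function of $x_i$, with break at $m$, that is orthogonal to $1$ and $x_i$. So $G_i$ is at least the univariate gain for $\varphi$.

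This gain and $h_i$ are unchanged by rescaling $x_i$, so assume $I(1/2)=1$. By Lemma A.1(a),
$$I(v)\le2I(u)\quad\text{for }1/2\le u\le v,\qquad\text{and in particular }I(v)\le2 .$$

On the right half, $X_i=Q(U)$ with $U$ uniform on $(1/2,1)$, and $Q'=1/I\ge1/2$. The conditional variance $\sigma_+^2$ is therefore at least $\operatorname{Var}(U)/4=1/192$. It is at most $1$ by Lemma A.1(b,c).

Let $s=Q(u)\ge m$. The function $k_s\circ Q$ has derivative at least $1/(2I(u))$ on $(u,1)$. Nondecreasing functions of $U$ have nonnegative covariance, so
$$\operatorname{Cov}\big(k_s(Q(U)),Q(U)\big)\ge\frac{\operatorname{Cov}((U-u)_+,U)}{4I(u)}=\frac{(1-u)^2/4-(1-u)^3/3}{4I(u)}\ge\frac{\omega(s)p(s)}{48}.$$
By (2), the least-squares slope $b_+$ of $\varphi$ on the right half is at least $\varphi'(m)+\frac1{48}\int_{s>m}\omega p\varphi''$. The left half is symmetric, so $b_+-b_-\ge h_i/48$.

If $b$ is the slope without a split, the univariate gain is at least
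$$\tfrac12\sigma_+^2(b_+-b)^2+\tfrac12\sigma_-^2(b_--b)^2\ge(b_+-b_-)^2/768 .$$
∎

**Lemma B.2 (Main Effects).** $\|r_{\{i\}}\|^2\le2Lh_i$.

*Proof.* Let $s\ge m$. The hazard rate $p/(1-F)$ is nondecreasing by Lemma A.1(a), so
$$\mathbb P(X_i>s+y)\le(1-F(s))\,e^{-y/\sqrt{\omega(s)}}.$$
Hence $\|k_s\|^2\le2(1-F(s))\,\omega(s)\le p(s)\omega(s)$. The case $s<m$ is symmetric.

The norm $\|r_{\{i\}}\|$ is the distance from $\varphi$ to the affine functions, and $\int\varphi''\le2L$. By (2) and the Minkowski and Cauchy–Schwarz inequalities,
$$\|r_{\{i\}}\|^2\le\Big(\int\|k_s\|\varphi''(s)\,ds\Big)^2\le2L\int\|k_s\|^2\varphi''(s)\,ds\le2Lh_i .$$
∎

**Lemma B.3 (Interactions).** *For $q\ge2$, $\ \sum_{S\ni i,\,|S|\ge q}\|f_S\|^2\le8Lh_i/\sqrt{q-1}$.*

*Proof.* Write the $j$th density as $e^{-V_j}$, with $V_j$ convex. Let $\mathcal L_j=\partial_j^2-V_j'\partial_j$, with Neumann boundary conditions. By Sturm–Liouville theory, $-\mathcal L_j$ has an orthonormal basis of smooth eigenfunctions. The nonconstant ones have eigenvalue at least $1$, by Lemma A.1(c).

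The Hoeffding space of $S$ is the closed span of the products of eigenfunctions that are nonconstant exactly on $S$. Let $\Phi$ be a finite linear combination of such products with $S\ni i$ and $|S|\ge q$. By duality, it suffices to prove
$$\mathbb E[f\Phi]^2\le\frac{8Lh_i}{\sqrt{q-1}}\,\|\Phi\|^2.\tag{3}$$

**Integrating in feature $i$.** Write $x=(t,z)$ with $t=x_i$, and define
$$\Psi(t,z)=\frac1{p(t)}\int_{-\infty}^t\Phi(s,z)\,p(s)\,ds .$$
Since $\Phi$ has mean zero in $t$, $\Psi$ vanishes at both ends of the interval. Hence $\mathbb E[f\Phi]=-\mathbb E[\Psi\,\partial_if]$.

Hardy's inequality states that $\int_0^a(u^{-1}\int_0^ug)^2du\le4\int_0^ag^2$. Apply it in the variable $F(t)$ on the left half and $1-F(t)$ on the right half. This gives
$$\mathbb E[\Psi^2/\omega]\le4\|\Phi\|^2.\tag{4}$$

**Integrating in the other features.** Fix $t$, and let $\mathcal L=\sum_{j\ne i}\mathcal L_j$. The function $\Psi(t,\cdot)$ is a finite combination of eigenfunctions of $-\mathcal L$ with eigenvalues at least $q-1$. Let $u$ solve $-\mathcal Lu=\Psi$ in their span. Put $v=\nabla_zu$, viewed in $\mathbb R^k$ with $v_i=0$. Integration by parts gives, for every smooth $g$,
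$$\mathbb E_z[g\Psi]=\mathbb E_z[v^\top\nabla g],\qquad \mathbb E_z\|v\|_2^2=\mathbb E_z[u\Psi]\le\frac{\mathbb E_z\Psi^2}{q-1}.\tag{5}$$
It also gives
$$\mathbb E_z[\mathcal L_ju\,\mathcal L_{j'}u]=\mathbb E_z(\partial_j\partial_{j'}u)^2\quad(j\ne j'),\qquad \mathbb E_z(\mathcal L_ju)^2=\mathbb E_z\big[(\partial_j^2u)^2+V_j''(\partial_ju)^2\big].$$
No boundary terms arise, because $\partial_ju=0$ on the faces normal to coordinate $j$. Summing and using $V_j''\ge0$, we obtain
$$\mathbb E_z\|\nabla_z^2u\|_F^2\le\mathbb E_z\Psi^2.\tag{6}$$

**Using convexity.** Take $g=\partial_if$ in (5). Then $\mathbb E[f\Phi]=-\mathbb E[e_i^\top Hv]$. Since $H\succeq0$, we have $|e_i^\top Hv|\le\sqrt{H_{ii}}\sqrt{v^\top Hv}$, and so
$$\mathbb E[f\Phi]^2\le h_i\;\mathbb E\big[v^\top Hv/\omega\big].\tag{7}$$

Now take $g=v^\top\nabla f$ in (5). For each $t$,
$$\mathbb E_z[v^\top Hv]=\mathbb E_z\big[\Psi\,v^\top\nabla f\big]-\mathbb E_z\big[v^\top(\nabla_z^2u)\nabla_zf\big]\le\frac{2L}{\sqrt{q-1}}\,\mathbb E_z\Psi^2 .$$
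The last step uses $\|\nabla f\|_2\le L$, Cauchy–Schwarz, (5) and (6). Substituting into (7) and applying (4) proves (3). ∎

**Proof of Theorem 5.2.** Lemmas B.2 and B.3 bound the left side by $12Lh_i/\sqrt q$ for every $q\ge1$. Apply Lemmas B.1 and A.2. ∎

### B.2 Accuracy Analysis

Let $T$ be a tree with at most $D$ distinct features on each path and at most $s$ in total. Let $\Pi$ be the orthogonal projection onto the functions that are affine on each leaf of $T$. The improvement of $T$ over a single leaf is $\Gamma=\|\Pi r\|^2$.

Let $J(x)$ be the set of features on the path of $x$, and put $\delta_i=\mathbb P(i\in J(X))$. Then $\sum_i\delta_i\le D$. Write $r^{(q)}=\sum_{|S|=q}r_S$.

**Lemma B.4 (Revealment Bound for Linear Leaves).** *For $q\ge1$,*
$$\|\Pi r^{(q)}\|^2\le\sum_i\delta_i\sum_{S\ni i,\ |S|=q}\|r_S\|^2 .$$
*Moreover, $\Pi r^{(q)}=0$ for $q>D+1$.*

*Proof.* Consider a leaf $B$ whose path uses the feature set $A$, so that $\mathbf 1_B$ depends only on $x_A$. Put $\psi_B=\sum_{|S|=q,\,S\cap A=\emptyset}r_S$.

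Fix $x_A$, and regard all functions as functions of the remaining coordinates. Then $\psi_B$ is orthogonal to every affine function. For $q=1$, this uses $r_{\{j\}}\perp x_j$. It is also orthogonal to $r^{(q)}-\psi_B$, whose terms involve at most $q-1$ of the remaining coordinates.

Hence $\psi=\sum_B\mathbf 1_B\psi_B$ satisfies $\Pi\psi=0$ and $\psi\perp r^{(q)}-\psi$. It follows that
$$\|\Pi r^{(q)}\|^2\le\|r^{(q)}-\psi\|^2=\|r^{(q)}\|^2-\|\psi\|^2=\sum_{|S|=q}\mathbb P(S\cap J\ne\emptyset)\,\|r_S\|^2 .$$
A union bound gives the first claim. For the second, every function in the range of $\Pi$ is a sum of functions of at most $D+1$ coordinates. ∎

**Lemma B.5 (One Split Versus a Whole Tree).**
$$\Gamma^3\le CL^4D^2G,\qquad\Gamma^2\le CL^2D^3G,\qquad\Gamma^2\le CL^2s^2G .$$

*Proof.* Put $\theta=L\sqrt G$. By Lemma B.4, Theorem 5.2 and Cauchy–Schwarz,
$$\sum_{2^j\le q<2^{j+1}}\|\Pi r^{(q)}\|\le2^{j/2}\big(CD\theta\,2^{-j/2}\big)^{1/2}=C(D\theta)^{1/2}\,2^{j/4}.$$
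For any $K\ge1$, the levels $q\le K$ therefore contribute at most $C(D\theta)^{1/2}K^{1/4}$ to $\|\Pi r\|$. By Lemma A.1(c), the remaining levels together have squared norm at most $L^2/K$. Thus
$$\Gamma\le C\big(D\theta\sqrt K+L^2/K\big).$$

If $0<D\theta<L^2$, taking $K=(L^2/(D\theta))^{2/3}$ gives the first bound. If $D\theta\ge L^2$, that bound follows from $\Gamma\le L^2$. If $\theta=0$, let $K\to\infty$.

For $K=D+1$ the levels above $K$ contribute nothing, which gives the second bound.

For the third, let $A$ be the set of all features that $T$ splits on. Then $\Pi r_S=0$ whenever $S\cap A=\emptyset$. Theorem 5.2 with $q=1$ gives $\Gamma\le\sum_{i\in A}\sum_{S\ni i}\|r_S\|^2\le Cs\theta$. ∎

**Proof of Theorem 5.1.** Let $\mathcal P_t$ be the greedy partition at depth $t$, and put $e_t=\sum_{B\in\mathcal P_t}\ell(B)-R(T^\star)$.

By Lemma A.1(b), the features remain independent and regular conditional on any $B\in\mathcal P_t$. Let $\Gamma_B$ be the improvement achieved under this conditional law by $T^\star$ restricted to $B$. The common refinement of $\mathcal P_t$ and $T^\star$ has risk at most $R(T^\star)$, so $e_t\le\sum_B\mu(B)\Gamma_B$.

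Each bound of Lemma B.5 has the form $\Gamma_B^{a+1}\le\Lambda\,G(B)$, where $(a,\Lambda)$ is one of
$$(2,\,CL^4D^2),\qquad(1,\,CL^2D^3),\qquad(1,\,CL^2s^2).$$
By Jensen's inequality,
$$(e_t)_+^{a+1}\le\Lambda\sum_{B\in\mathcal P_t}\mu(B)\,G(B).\tag{8}$$
The greedy split of $B$ has gain at least $G(B)$, so
$$e_{t+1}\le e_t-(e_t)_+^{a+1}/\Lambda.\tag{9}$$

If $e_d>0$, then all earlier $e_t$ are positive. Convexity of $e\mapsto e^{-a}$ and (9) give $e_{t+1}^{-a}-e_t^{-a}\ge a/\Lambda$. Hence $e_d\le(\Lambda/d)^{1/a}$. The three choices of $(a,\Lambda)$ give the three rates, and (1) covers CLARITree. ∎

### B.3 Finite Samples

**Proof of Theorem 5.3.** Put $\ell_Y(B)=\ell(B)+\mathbb E[\mathbf 1_B(Y-f)^2]$. The added term is additive over partitions, so it does not affect gains.

**Uniform accuracy of leaves.** Let $Z=(1,X,Y/M)\in[-1,1]^{k+2}$. Boxes have VC dimension $2k$. For a fixed function $g$ bounded by $1$, the empirical means of $\mathbf 1_Bg$ therefore have expected maximal deviation at most $C\sqrt{k/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Apply McDiarmid's inequality and a union bound over the entries of $ZZ^\top$. With probability at least $1-\beta$, every entry of every matrix $\mathbb E[\mathbf 1_BZZ^\top]$ is estimated to within
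$$\zeta=C\sqrt{(k+\log(1/\beta))/n}.$$
On this event, the empirical and population squared losses of any $(a,b)$ on any box differ by at most $\zeta(M+|a|+\|b\|_1)^2$.

The empirical minimizer has $\kappa\|b\|_2^2\le M^2$. The population minimizer has $|b_j|\le L$, since $b_j$ is the least-squares slope of a univariate $L$-Lipschitz function. Both have $|a|\le M+\|b\|_1$. Put
$$\eta=\kappa kL^2+4\zeta\big(M+M\sqrt{k/\kappa}+kL\big)^2\le Ck^2(M+L)^2\sqrt{k+\log(1/\beta)}\;n^{-1/4}.$$
Evaluate each objective at the minimizer of the other. This gives $|\hat\ell(B)-\ell_Y(B)|\le\eta$ for all boxes. It also shows that the fitted leaf model has population loss at most $\hat\ell(B)+\eta$ on $B$.

**Progress of the empirical tree.** Let $\mathcal P_t$ be the unpruned empirical greedy partition, and define $e_t$ as before. We claim that the next level reduces the risk $\ell$ on each cell $B$ by at least $\mu(B)G(B)-4\eta$.

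Consider the best population median split $B_1,B_2$. If both sides contain data, some candidate threshold divides the data in the same way. The claim follows by comparing that candidate with the chosen one. Otherwise $\hat\ell(B)=\hat\ell(B_1)+\hat\ell(B_2)$, so $\mu(B)G(B)\le3\eta$. The claim then holds because splitting never increases $\ell$.

Inequality (8) holds for any partition into boxes. Hence $e_t-4(2^t-1)\eta$ satisfies (9), and $e_d\le CL^2\rho+4\cdot2^d\eta$.

By pruning and dominance, either algorithm returns a tree with empirical objective at most $\sum_{B\in\mathcal P_d}\hat\ell(B)$. Passing from $\hat\ell$ to $\ell_Y$ on $\mathcal P_d$ costs at most $2^d\eta$. Passing from the returned tree's objective to its population loss costs at most $2^d\eta$ more. Subtracting $\mathbb E(Y-f)^2$ completes the proof. ∎

### B.4 Lower Bounds

**Data Generating Process (DGP).** All features are independent and uniform on $[0,1]$. They consist of a block $x$ and $d$ decoys $z_1,\dots,z_d$. The target is
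$$f(x,z)=g(x)+\alpha\sum_{j=1}^d|z_j-\tfrac12|+\text{an affine function},\qquad\gamma:=\alpha^2/48 .$$
Let $v(g)$ be the residual variance of the affine fit to $g$, and let $R_g$ denote risk for the target $g$.

**Lemma B.6 (Decoys Defeat Lookahead).** *Suppose that every split of an $x$-feature has gain less than $\gamma$ on every box in which the block $x$ has been cut at most once. If $T^\star$ splits only on $x$, then*
$$\mathcal C_d-R(T^\star)\ge v(g)-R_g(T^\star)-d\gamma .$$

*Proof.* On any box, the residual variance is the sum of those of $g$ and of the individual decoy terms. In particular, $R(T^\star)=R_g(T^\star)+d\gamma$.

On any interval, $|z-\frac12|$ differs from its chord by a tent of height at most $1/2$. The value of the tent is uniformly distributed, so the residual variance is at most $1/48$. Every decoy split therefore has gain at most $\gamma$. The median split of an uncut decoy has gain exactly $\gamma$.

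Consider a box with $x$ cut at most once and with at least $t$ uncut decoys. CholeskyTree of depth $t$ splits only decoys there, and gains exactly $\gamma$ per level.

Now run CLARITree on a box with $x$ uncut, remaining depth $t$, and at least $t$ uncut decoys. After greedy completion, each candidate has total gain equal to its immediate gain plus $(t-1)\gamma$. So CLARITree also splits a decoy. By induction it never splits $x$, and $\mathcal C_d\ge v(g)$. ∎

**Proof of Theorem 5.4.** Let $w$ be the least integer $w\ge10$ with $w!\ge800w^9d/D$. The value $10$ fails, so minimality gives $w!\le800w^{10}d/D$. For large $d$ we have $w\le\log d$. Put
$$\varepsilon=1/w!,\qquad N=\lfloor D/w^2\rfloor,\qquad\gamma=4w^5\varepsilon^2 .$$
The assumptions on $D$ give $N\ge D/(2w^2)$ and $N\le d/D\le w!$. Consequently,
$$\frac{D^2}{1600\,w^{12}d}\le N\varepsilon\le1,\qquad d\gamma\le\frac{N\varepsilon}{100w^2}.\tag{10}$$

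Divide $x$ into $N$ groups of $w$ features, and let
$$g(x)=\max_{a\le N}\Big(\sum_{j=1}^wx_{a,j}-(w-1)\Big)_+\in[0,1].$$
Take the affine term to be zero. Then $f$ is convex, with squared Lipschitz constant at most $w+48d\gamma\le2w$.

Let $E_a$ be the event that the $a$th term is positive, so $\mathbb P(E_a)=\varepsilon$. Let $\Delta_a$ be $g$ minus the same maximum with group $a$ omitted, where an empty maximum is $0$. Then $0\le\Delta_a\le\mathbf 1_{E_a}$.

**Splits on $x$ have small gain.** Work conditionally on a box in which $x$ has been cut at most once, and split a feature $x_i$ of group $a$. Let $\tilde x_j$ denote all the other features, standardized on the box, so that $|\tilde x_j|\le\sqrt3$.

A two-leaf model that is orthogonal to the affine functions has the form $\psi_0(x_i)+\sum_j\psi_j(x_i)\tilde x_j$, with every $\psi_j$ centered. It is therefore orthogonal to each function that does not depend on $x_i$, including $f-\Delta_a$. So the gain is at most
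$$\mathbb E\Big[\mathbb E[\Delta_a\mid x_i]^2+\sum_j\mathbb E[\Delta_a\tilde x_j\mid x_i]^2\Big].$$

At least $w-2$ other features of group $a$ are uncut. On $E_a$, their distances to $1$ sum to less than $1$. Given $x_i$ and all features outside the group, $E_a$ thus has probability at most $1/(w-2)!\le w^2\varepsilon$.

By Bessel's inequality, the first term and the terms with $j$ outside the group sum to at most $w^4\varepsilon^2$. Each of the other $w-1$ terms is at most $3w^4\varepsilon^2$. The gain is at most $3w^5\varepsilon^2<\gamma$, so Lemma B.6 applies.

**The residual variance of $g$ is large.** We have $\mathbb P(g=0)=(1-\varepsilon)^N\ge1/4$. Each group's term is at least $1/w$ with probability $(1-1/w)^w\varepsilon\ge\varepsilon/4$. Hence $\mathbb P(g\ge1/w)\ge1-e^{-N\varepsilon/4}\ge N\varepsilon/5$, and
$$\operatorname{Var}g\ge\mathbb P(g=0)\,\mathbb P(g\ge1/w)/w^2\ge N\varepsilon/(20w^2).$$
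For a feature $i$ of group $a$, $|\mathbb E[g\tilde x_i]|=|\mathbb E[\Delta_a\tilde x_i]|\le\sqrt3\,\varepsilon$. The affine fit therefore removes at most $3Nw\varepsilon^2\le N\varepsilon/(100w^2)$, since $w!\ge300w^3$. So $v(g)\ge N\varepsilon/(25w^2)$.

**A shallow tree fits $g$.** Let $T^\star$ cut every $x$-feature into $2^{\lceil3\log_2w\rceil}$ equal intervals. It uses $Nw\le D$ features and has depth $Nw\lceil3\log_2w\rceil\le Nw^2\le D$. Lemma A.1(c), rescaled to cubes of side at most $w^{-3}$, gives
$$R_g(T^\star)\le w^{-6}\,\mathbb E\|\nabla g\|_2^2\le w^{-5}N\varepsilon\le N\varepsilon/(100w^2).$$

By Lemma B.6 and (10), the excess risk is at least $N\varepsilon/(50w^2)$. Divide $f$ by $\sqrt{2w}$ to make it $1$-Lipschitz. The excess risk is then at least $N\varepsilon/(100w^3)\ge cD^2/(d\,w^{15})$, and $w\le\log d$. ∎

**Proof of Theorem 5.5.** Take $\alpha=1/(50\sqrt d)$ and
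$$f=\prod_{i=1}^4(x_i-\tfrac12)+\frac18\sum_{i=1}^4x_i+\alpha\sum_{j=1}^d\big(|z_j-\tfrac12|+z_j\big).$$
This function is $1$-Lipschitz, and it is nondecreasing and convex in each coordinate. Let $g$ be the product term.

Consider a box with $x$ cut at most once. A two-leaf model is a sum of functions of at most two coordinates. For each such function, some factor of $g$ is uncut and does not appear in it. Hence $g$ is orthogonal to every two-leaf model, and every split of an $x$-feature has gain zero. Lemma B.6 applies.

Let $T^\star$ cut $x_1,x_2,x_3$ at $1/2$. The conditional expectation of $g$ given the leaf and $x_4$ is $\pm4^{-3}(x_4-\frac12)$, which is affine on the leaf. Since $v(g)=\|g\|^2$, we get $v(g)-R_g(T^\star)\ge16^{-3}/12>2\cdot10^{-5}$. Finally, $d\gamma=1/120000<10^{-5}$. ∎
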